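\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{defi}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\overline{\mathrm{tr}}\,}
\newcommand{\de}{\mathsf{h}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\hgt}{\mathrm{ht}}
\newcommand{\vol}{\mathrm{vol}}

\begin{document}
\title{The High-SNR Price of Secrecy\\ When the Receiver Decodes Every Codeword}
\author{Claude}
\date{Autonomous unpublished manuscript}
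\maketitle

\begin{abstract}
We study the $K$-user real Gaussian multiple access channel with an external eavesdropper, with receiver gains $h_\ell$, eavesdropper gains $g_\ell$ and sum capacity $C$. The compute-and-forward scheme of Babaheidarian and Salimi pays for secrecy with one of its $K$ equations and with an additional carry term. We show that both costs are inherent at high SNR. Suppose that $h_\ell^2\le Kg_\ell^2$ for all $\ell$. Then every code whose receiver decodes all the codewords has a weakly secure sum rate of at most $\frac{K-1}{K}C-\frac12\log K+o(1)$. Moreover, every code that operates at the sum capacity, with arbitrary stochastic encoders, leaks at a rate of at least $\frac CK+\frac12\log K-o(1)$. When the eavesdropper gains have equal magnitudes, we attain both bounds to within $o(1)$ for almost all such receiver gains, and we show that the condition $h_\ell^2\le Kg_\ell^2$ cannot be relaxed. The converse rests on an entropy inequality for sums that has a sharp constant and is uniform in the dimension. The scheme uses a lattice whose dimension slightly exceeds the block length, which removes the Diophantine losses of compute-and-forward.
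\end{abstract}

\section{Introduction}
In the Gaussian wiretap multiple access channel (MAC), $K$ users send independent messages to one receiver while an eavesdropper listens. With i.i.d.\ Gaussian codes, the secure sum rate stays bounded as the power grows~\cite{TY}. Aligning the codewords at the eavesdropper gives $\frac{K-1}{K}$ secure degrees of freedom (DoF) for almost all gains~\cite{BMK}. If the users also send jamming signals that the receiver does not decode individually, the optimal value $\frac{K(K-1)}{K(K-1)+1}$ is reached~\cite{XU}; see \cite{BSP,FW} for finite-SNR rates. Such jamming takes up part of the receiver's channel, so the total rate delivered falls short of the sum capacity~$C$.

Babaheidarian and Salimi~\cite{BS} used compute-and-forward~\cite{NG,OEN} to obtain a finite-SNR scheme in which the receiver decodes every codeword. Their secure sum rate has the form
\begin{equation}\label{eq:BS}
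R_{\rm BS}=\sum_{k=2}^K R_{comb,k}-\frac12\log\frac{\sum_\ell g_\ell^2}{g_j^2},
\end{equation}
where $R_{comb,k}$ is the rate of the $k$th decoded integer combination and $j$ is the user assigned to the first one. Thus one equation is lost, and so is the entropy of the carry that appears when the codewords are added over the reals. For equal $|g_\ell|$, the carry costs $\frac12\log K$. Upper bounds of this kind go back to~\cite{HY}, and the entropy of the sum is known for random linear codes~\cite{ZG}. These results concern particular codes, and they leave open whether other codes could avoid the carry.

We show that the carry cannot be avoided at high SNR, either by codes that are fully decoded or by arbitrary codes that operate at the sum capacity. We also give a scheme that meets this converse up to $o(1)$. The match holds for almost every $\mathbf h$ with $\max_\ell|h_\ell|\le\|\mathbf g\|$, provided that the $|g_\ell|$ are equal. For other gains we obtain bounds that differ by an explicit constant. To our knowledge, the earlier results determine these quantities only at the level of DoF. We do not determine the secure sum capacity when undecoded jamming is allowed and the total rate is below $C$.

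Section II defines the problem. Section III states the results and compares them with earlier work. Section IV proves the converse and Section V the achievability. Section VI concludes. Three lemmas are stated and proved in the Appendix.

\section{Problem Statement}
We use the model of~\cite{BS}. There are $K\ge2$ users, and the outputs are
\[
\y=\sum_{\ell=1}^K h_\ell\x_\ell+\z,\qquad \y_E=\sum_{\ell=1}^K g_\ell\x_\ell+\z_E .
\]
The gains are real, nonzero, fixed and known to all parties. The noises are i.i.d.\ $\mathcal N(0,1)$. User $\ell$ maps its uniform message $W_\ell$ of rate $R_\ell$ to an input $\x_\ell\in\mathbb R^N$ with $\|\x_\ell\|^2\le NP$, possibly using private randomness. The messages and the randomness of different users are independent. We write $W$ and $\x$ for the tuples of all messages and all inputs. Logarithms are natural, $\log^+=\max(\log,0)$, and $\de$ denotes differential entropy. The sum capacity without secrecy is
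\[
C=\tfrac12\log(1+\|\mathbf h\|^2P).
\]

\begin{defi}[Secure sum capacity with full decoding]
$C_{\rm dec}$ is the supremum of the limiting sum rates of code sequences with the following properties. The codebooks have size $e^{O(N)}$, the receiver recovers both $W$ and $\x$ with vanishing error probability, and $\frac1NI(W;\y_E)\to0$.
\end{defi}

The schemes of \cite{BMK} and \cite{BS} are of this type. The next definition places no restriction on the encoders or the decoder.

\begin{defi}[Leakage at sum capacity]
$L$ is the infimum of $\limsup\frac1NI(W;\y_E)$ over all code sequences for which $\sum_\ell R_\ell\to C$ and the receiver recovers $W$ with vanishing error probability.
\end{defi}

Let $r_\ell=h_\ell/g_\ell$ and $r_*=\max_\ell|r_\ell|$. We say that $\br=(r_1,\dots,r_K)$ is of \emph{Roth type} if for every $\eta>0$ there is a $c>0$ such that
\begin{equation}\label{eq:roth}
|\br^T\ba|\ge c\,\|\ba\|^{1-K-\eta}\qquad\text{for all }\ba\in\mathbb Z^K\setminus\{0\}.
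\end{equation}
Almost every $\br$ is of Roth type, by the Borel--Cantelli lemma. By Schmidt's theorem~\cite{Sch}, so is every $\br$ whose entries are algebraic and linearly independent over $\mathbb Q$.

\section{Main Results}
We first state the inequality behind the converse. For a bounded random vector $\bv\in\mathbb R^N$ and an invertible $N\times N$ matrix $A$, let
\[
f_{\bv}(A)=\tfrac1N I(\bv;A\bv+\z),\qquad \lambda(A)=\tfrac1N\log|\det A|,
\]
where $\z$ is standard Gaussian and independent of $\bv$. We think of $A$ as a resolution that may depend on the direction, and we write $A\sqsubseteq A'$ if $A^TA\preceq A'^TA'$.

\begin{proposition}\label{prop}
Let $\bt_1,\dots,\bt_K\in\mathbb R^N$ be independent and bounded. Put $\bs=\sum_\ell\bt_\ell$, $f=\frac1K\sum_\ell f_{\bt_\ell}$ and $\Psi=Kf-\lambda$. Suppose that, for some $b>0$,
\begin{equation}\label{eq:hyp}
\Psi(\Id)\le b,\qquad \Psi(Q\Id)\le b,\qquad \Psi(A)\ge-b\quad\text{whenever }\Id\sqsubseteq A\sqsubseteq Q\Id .
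\end{equation}
If $Q\ge Q_0$, then
\[
f_{\bs}(Q\Id)\ \ge\ f(\sqrt K\,Q\Id)+\tfrac12\log K-c\,(\log Q)^{-1/6}.
\]
The constants $c$ and $Q_0$ depend only on $K$ and $b$, and not on $N$.
\end{proposition}

The theorems involve three constants of the channel:
\[
\phi=\frac1K\sum_{j=1}^K\frac12\log\frac{\sum_\ell g_\ell^2}{g_j^2},\qquad
\Delta_+=\frac1{2K}\log^+\frac{r_*^2}{K},\qquad
\Delta_-=\max_{v\ge0}\Big[\frac{\log(1+r_*^2v)}{2K}-\frac{\log(1+v)}2\Big].
\]
Here $\phi$ is the average over $j$ of the carry term in~\eqref{eq:BS}. It is at least $\frac12\log K$, with equality exactly when the $|g_\ell|$ are equal. If $r_*^2\le K$, then $\Delta_+=\Delta_-=0$. If $r_*^2>K$, the maximizer is $v=\frac{r_*^2-K}{(K-1)r_*^2}$, and
\begin{equation}\label{eq:Delta}
\Delta_->0,\qquad \Delta_+-\Delta_-=\frac{K-1}{2K}\log\frac{K(r_*^2-1)}{(K-1)r_*^2}\le\frac1{2K}.
\end{equation}

\begin{theorem}\label{th1}
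For all nonzero gains, as $P\to\infty$,
\[
\min\{L,\ C-C_{\rm dec}\}\ \ge\ \frac CK+\frac12\log K-\Delta_+-O(C^{-1/6}),
\]
where the implied constant depends only on $K$ and $\br$.
\end{theorem}

\begin{theorem}\label{th2}
If $\br$ is of Roth type, then as $P\to\infty$,
\[
\max\{L,\ C-C_{\rm dec}\}\ \le\ \frac CK+\phi-\Delta_-+o(1).
\]
\end{theorem}

When the $|g_\ell|$ are equal, the condition $r_*^2\le K$ reads $\max_\ell|h_\ell|\le\|\mathbf g\|$. The two theorems and \eqref{eq:Delta} therefore give the following.

\begin{corollary}\label{cor}
Let $|g_1|=\dots=|g_K|$, and let $\br$ be of Roth type. If $\max_\ell|h_\ell|\le\|\mathbf g\|$, then
\begin{equation}\label{eq:exact}
C_{\rm dec}=\frac{K-1}{K}\,C-\frac12\log K+o(1),\qquad L=\frac CK+\frac12\log K+o(1).
\end{equation}
If $\max_\ell|h_\ell|>\|\mathbf g\|$, both formulas fail, and the theorems determine $C_{\rm dec}$ and $L$ to within $\frac1{2K}+o(1)$.
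\end{corollary}

Unequal powers $P_\ell$ can be absorbed into the gains without changing $\br$, and the choice $P_\ell\propto g_\ell^{-2}$ equalizes the $|g_\ell|$. Hence \eqref{eq:exact} is also the optimum over all power allocations with a given $C$, for any gains such that $\br$ is of Roth type and $r_*^2\le K$.

\subsection*{Comparison to the prior works}
Consider first the rate~\eqref{eq:BS}. Let $\mathbf F=(P^{-1}\Id+\mathbf h\mathbf h^T)^{-1/2}\mathrm{diag}(|g_\ell|)$, and let $\ba_1,\dots,\ba_K$ be the optimal coefficient vectors, with the best one first as in~\cite{OEN}. When the computation rates are positive, substituting their values from \cite[Prop.~1]{BS} gives
\[
R_{\rm BS}=\frac{K-1}{K}C-\phi-\Big[\sum_{k=2}^K\log\|\mathbf F\ba_k\|-\frac{K-1}{K}\log\det\mathbf F\Big].
\]
By Hadamard's inequality, the bracket is nonnegative and is at least $\frac1K\log\det\mathbf F-\log\|\mathbf F\ba_1\|$. For almost all gains, this lower bound is unbounded in $P$. To see this, let $\rho(\ba)$ be the distance from $\ba$ to the line spanned by $(h_\ell/|g_\ell|)_\ell$. Then $\|\mathbf F\ba\|^2\asymp\|\ba\|^2+P\rho(\ba)^2$ and $\det\mathbf F\asymp P^{(K-1)/2}$. Khintchine's theorem~\cite{Sch} supplies integer vectors with $\|\ba\|^{1/(K-1)}\rho(\ba)\to0$, and one takes $\sqrt P=\|\ba\|/\rho(\ba)$. Losses of this type are the reason for the outage sets in~\cite{NM,OEN}. Theorem~\ref{th2} replaces the whole bracket by $o(1)$, with no exceptional values of $P$. In the setting of \eqref{eq:exact}, no fully decoded code improves on this by more than $o(1)$.

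The case $\|\mathbf h\|\le\|\mathbf g\|$ is singled out in~\cite{BS}, because the Gaussian rate $\frac12\log^+\frac{1+\|\mathbf h\|^2P}{1+\|\mathbf g\|^2P}$ is zero there. It satisfies the norm condition of Corollary~\ref{cor}. For instance, the two-user example of~\cite{BS} at $\theta=\pi/4$ has $\mathbf h=(1,\sqrt2)$ and $g_1=g_2=\sqrt{3/2}$. For this channel,
\[
C_{\rm dec}=\tfrac14\log_2(1+3P)-\tfrac12+o(1)\ \text{ bits per channel use}.
\]

On the converse side, the term $C/K$ comes from the familiar fact that the eavesdropper learns at least as much as one input carries; compare the secrecy penalty lemma of~\cite{XU}. The new part is $\frac12\log K$. Tao~\cite{Tao} proved that $H(X+X')\ge H(X)+\frac12\log2-o(1)$ for i.i.d.\ variables of large entropy in a torsion-free group. That gain is per block, so it disappears from a rate. Proposition~\ref{prop} gives a gain per coordinate under~\eqref{eq:hyp}. Its guiding idea is taken from Hochman's inverse theorem~\cite{Hoch}: if addition creates little entropy, then at most scales the summands look uniform along a subspace. That theorem is for a fixed dimension, whereas here $N\to\infty$ before $P\to\infty$. We use a Fisher information argument instead.

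\section{Proofs of Proposition~\ref{prop} and Theorem~\ref{th1}}
Let $\tr=\frac1N\mathrm{tr}$. For a bounded $\bv$ and $\bu=\E[\z\,|\,A\bv+\z]$, define
\[
J_{\bv}(A)=\E[\bu\bu^T]=\E[\bu\z^T],\qquad M_{\bv}(A)=\Id-J_{\bv}(A).
\]
Then $J_{\bv}(A)$ is the Fisher information matrix of $A\bv+\z$, and $M_{\bv}(A)$ is the error covariance of the MMSE estimate of $A\bv$. Both lie between $0$ and $\Id$, and both are smooth in $A$. Adding noise increases the MMSE and decreases the Fisher information, so
\begin{equation}\label{eq:scale}
M_{\bv}(aA)\preceq a^2M_{\bv}(A),\qquad J_{\bv}(A/a)\preceq a^2J_{\bv}(A)\qquad(a\ge1).
\end{equation}
The function $f_{\bv}$ depends only on $\Gamma=A^TA$. The matrix I-MMSE formula~\cite{PV} states that
\begin{equation}\label{eq:immse}
df_{\bv}=\tfrac12\tr\big(A^{-1}M_{\bv}(A)A^{-T}\,d\Gamma\big).
\end{equation}
The same formula with $\Id$ in place of $M_{\bv}$ gives $d\lambda$. Hence $f_{\bv}$ and $\lambda-f_{\bv}$ are nondecreasing with respect to $\sqsubseteq$. Along a path $\dot A=BA$ with $B$ symmetric, we have $\dot f_{\bv}=\tr(BM_{\bv})$ and $\dot\lambda=\tr B$.

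Let $J$ and $M$ be the averages of $J_{\bt_\ell}$ and $M_{\bt_\ell}$ over $\ell$, and put
\[
D_1(A)=f_{\bs}(A)-f(A),\qquad D_K(A)=f_{\bs}(A)-f(\sqrt KA),\qquad \delta(A)=\tr\big(J(A)-J_{\bs}(A)\big).
\]
We need two standard Fisher information inequalities~\cite{Bla}:
\begin{equation}\label{eq:stam}
J_{\bs}(A)\preceq J(A),\qquad J_{\bs}(A)\preceq J(\sqrt KA).
\end{equation}
The first holds because $\E[\z|A\bs+\z]$ is a conditional expectation of $\E[\z|A\bt_\ell+\z]$ for each $\ell$. For the second, write $\z=K^{-1/2}\sum_\ell\z_\ell$ with independent standard Gaussians $\z_\ell$. Then $\E[\z|A\bs+\z]$ is a conditional expectation of $K^{-1/2}\sum_\ell\E[\z_\ell|\sqrt KA\bt_\ell+\z_\ell]$, whose terms are independent and centered.

By \eqref{eq:immse} and \eqref{eq:stam}, $D_1$ and $D_K$ are nondecreasing with respect to $\sqsubseteq$. They tend to zero as $A\to0$, so they are nonnegative.

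\subsection*{Proof of Proposition~\ref{prop}}
We must bound $D_K(Q\Id)$ from below. We find a coarse resolution at which the summands look continuous ($J\approx0$) and a fine one at which they look discrete ($M\approx0$). The carry is created at the first, and the second shows that it survives up to $Q\Id$.

We may assume that $D_K(Q\Id)\le\frac12\log K$. Since $f(\sqrt KA)-f(A)\le\frac12\log K$, we then have
\begin{equation}\label{eq:Dbound}
0\le D_1(A)\le\log K\qquad\text{for }A\sqsubseteq Q\Id .
\end{equation}
Set $\varepsilon=(\log Q)^{-1/3}$ and $\tau_0=\frac14\varepsilon^{-2}$, so that $e^{\tau_0/\varepsilon}=Q^{1/4}$. We take $Q$ so large that $\varepsilon<1$ and $\varepsilon Q^{3/4}\ge1$. The symbol $\mathrm{av}$ denotes the average over $\tau\in[0,\tau_0]$. Implied constants depend only on $K$ and $b$.

\emph{Step 1: the coarse resolution.} Let $A(\tau)$ solve
\[
A(0)=\Id,\qquad \dot A=BA,\qquad B=(M(A)+\varepsilon\Id)^{-1}.
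\]
Since $\frac12\Id\preceq B\preceq\varepsilon^{-1}\Id$, the solution exists on $[0,\tau_0]$ and satisfies $\Id\sqsubseteq A\sqsubseteq Q^{1/4}\Id$. Along it,
\[
\dot\Psi=K\tr(BM(A))-\tr B\le K-\tr B .
\]
By \eqref{eq:hyp}, $\Psi$ falls by at most $2b$, so $\mathrm{av}\,\tr B\le K+2b/\tau_0=O(1)$.

For $a\in\{\varepsilon,1\}$, the first inequality in \eqref{eq:stam} gives
\[
\tfrac{d}{d\tau}D_1(aA)=\tr\big(B\,(J(aA)-J_{\bs}(aA))\big)\ge\tfrac12\delta(aA).
\]
With \eqref{eq:Dbound}, this yields $\mathrm{av}\,\delta(aA)\le2(\log K)/\tau_0=O(\varepsilon^2)$. Lemma~\ref{lem1} in the Appendix now gives $\mathrm{av}\,\tr\big(J(\varepsilon A)M(A)\big)=O(\varepsilon)$. Therefore,
\begin{align*}
\mathrm{av}\,\tr J(\varepsilon A)
&\overset{(a)}\le\tfrac12\,\mathrm{av}\,\tr\big(J(\varepsilon A)(\varepsilon^{1/2}B+\varepsilon^{-1/2}B^{-1})\big)\\
&\overset{(b)}\le\tfrac12\varepsilon^{1/2}\,\mathrm{av}\,\tr B+\tfrac12\varepsilon^{-1/2}\Big(\mathrm{av}\,\tr\big(J(\varepsilon A)M(A)\big)+\varepsilon\Big)=O(\varepsilon^{1/2}).
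\end{align*}
Here (a) uses $X+X^{-1}\succeq2\Id$ for positive definite $X$, and (b) uses $0\preceq J\preceq\Id$. Hence there is an $A_1\sqsubseteq Q^{1/4}\Id$ with $\tr J(A_1)=O(\varepsilon^{1/2})$.

\emph{Step 2: the fine resolution.} Now let $A(\tau)$ solve
\[
A(0)=\varepsilon Q\Id,\qquad \dot A=-BA,\qquad B=(J(A)+\varepsilon\Id)^{-1}.
\]
Again $\frac12\Id\preceq B\preceq\varepsilon^{-1}\Id$, so $\varepsilon Q^{3/4}\Id\sqsubseteq A\sqsubseteq\varepsilon Q\Id$. At the start, $\Psi\le\Psi(Q\Id)+\log\frac1\varepsilon\le b+\log\frac1\varepsilon$. Along the path,
\[
\dot\Psi=K\tr(BJ(A))-(K-1)\tr B\le K-\tr B .
\]
Thus $\mathrm{av}\,\tr B\le K+(2b+\log\frac1\varepsilon)/\tau_0=O(1)$. For $a\in\{1,1/\varepsilon\}$, we have $aA\sqsubseteq Q\Id$ and $\frac d{d\tau}D_1(aA)\le-\frac12\delta(aA)$, so $\mathrm{av}\,\delta(aA)=O(\varepsilon^2)$. Lemma~\ref{lem1}, applied to $A/\varepsilon$, gives $\mathrm{av}\,\tr\big(J(A)M(A/\varepsilon)\big)=O(\varepsilon)$. Repeating (a) and (b) with $M(A/\varepsilon)$ and $J(A)$ in place of $J(\varepsilon A)$ and $M(A)$, we get $\mathrm{av}\,\tr M(A/\varepsilon)=O(\varepsilon^{1/2})$. Hence there is an $A_2$ with $Q^{3/4}\Id\sqsubseteq A_2\sqsubseteq Q\Id$ and $\tr M(A_2)=O(\varepsilon^{1/2})$.

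\emph{Step 3: the carry.} We have
\begin{align*}
D_K(Q\Id)&\overset{(c)}\ge D_K(A_2)=D_1(A_2)-\big[f(\sqrt KA_2)-f(A_2)\big]\\
&\overset{(d)}\ge D_1(A_1/\sqrt K)-\big[f(\sqrt KA_2)-f(A_2)\big]\\
&\overset{(e)}\ge\big[f(A_1)-f(A_1/\sqrt K)\big]-\big[f(\sqrt KA_2)-f(A_2)\big]\\
&\overset{(f)}=\int_1^{\sqrt K}\big(1-\tr J(A_1/a)-\tr M(aA_2)\big)\frac{da}a\\
&\overset{(g)}\ge\frac12\log K-\frac{K-1}2\big(\tr J(A_1)+\tr M(A_2)\big).
\end{align*}
Steps (c) and (d) follow from monotonicity, since $A_1/\sqrt K\sqsubseteq A_2\sqsubseteq Q\Id$. Step (e) is $D_K(A_1/\sqrt K)\ge0$, step (f) is \eqref{eq:immse}, and step (g) is \eqref{eq:scale}. Since $\varepsilon^{1/2}=(\log Q)^{-1/6}$, the proposition follows.\hfill$\blacksquare$

\subsection*{Proof of Theorem~\ref{th1}}
For any independent inputs that satisfy the power constraint, put $I_B=\frac1NI(\x;\y)\le C$ and $I_E=\frac1NI(\x;\y_E)$. We first show that
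\begin{equation}\label{eq:main}
I_B-I_E\le\frac{K-1}KC-\frac12\log K+\Delta_++O(C^{-1/6}),
\end{equation}
uniformly in $N$ and in the inputs.

Let $Q=e^C$, $\bt_\ell=g_\ell\x_\ell/Q$ and $\bv=\sum_\ell r_\ell\bt_\ell$. Then $I_E=f_{\bs}(Q\Id)$ and $I_B=f_{\bv}(Q\Id)$. For independent inputs, the information about all of them is at most the sum of the informations about each one given the others. Hence
\begin{equation}\label{eq:sub}
f_{\bv}(A/r_*)\le\sum_\ell f_{\bt_\ell}(r_\ell A/r_*)\le Kf(A).
\end{equation}
Take $A=\sqrt KQ\Id$. Since $f_{\bv}$ and $\lambda-f_{\bv}$ are nondecreasing, we get $Kf(\sqrt KQ\Id)\ge I_B-K\Delta_+$. As $I_E=f(\sqrt KQ\Id)+D_K(Q\Id)$, it follows that
\begin{equation}\label{eq:pre}
I_B-I_E\le\frac{K-1}KI_B-D_K(Q\Id)+\Delta_+ .
\end{equation}

We may assume that $I_B-I_E\ge\frac{K-1}KC-\frac12\log K+\Delta_+$, since otherwise \eqref{eq:main} holds. Then $I_E\le\frac CK+\frac12\log K$. Also, \eqref{eq:pre} and $D_K\ge0$ give $C-I_B\le\log K$. We can now check \eqref{eq:hyp}. By the power constraint,
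\[
\Psi(\Id)\le\sum_\ell\frac{g_\ell^2P}{2Q^2}\le\frac1{2\min_\ell r_\ell^2}.
\]
Since $D_1\ge0$, we have $\Psi(Q\Id)\le KI_E-C\le\frac K2\log K$. For $A\sqsubseteq Q\Id$, \eqref{eq:sub} gives
\[
\Psi(A)\ge f_{\bv}(A)-\lambda(A)-\log^+r_*\ge I_B-C-\log^+r_*\ge-\log K-\log^+r_* .
\]
Proposition~\ref{prop} therefore gives $D_K(Q\Id)\ge\frac12\log K-O(C^{-1/6})$. Together with \eqref{eq:pre}, this proves \eqref{eq:main}.

Consider a code sequence as in Definition 1. By Fano's inequality, $H(\x|\y)=o(N)$ and $H(W|\x)\le H(W|\y)=o(N)$. Hence
\[
N\sum_\ell R_\ell= H(W|\y_E)+o(N)\le H(\x|\y_E)+o(N)=N(I_B-I_E)+o(N),
\]
and \eqref{eq:main} gives the bound on $C_{\rm dec}$.

Now consider a code sequence as in Definition 2. By Fano's inequality, $I_B\to C$ and $I(\x;\y|W)=o(N)$. The inputs remain independent given $W$, so
\begin{align*}
I(\x;\y_E|W)&\le\sum_\ell I(\x_\ell;g_\ell\x_\ell+\z|W)
\overset{(a)}\le\sum_\ell\max(1,r_\ell^{-2})\,I(\x_\ell;h_\ell\x_\ell+\z|W)\\
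&\overset{(b)}\le\sum_\ell\max(1,r_\ell^{-2})\,I(\x;\y|W)=o(N).
\end{align*}
Step (a) holds because mutual information in Gaussian noise is a nondecreasing concave function of the SNR that vanishes at zero. Step (b) is the chain rule with user $\ell$ taken last. Thus $\frac1NI(W;\y_E)=I_E-o(1)$, and \eqref{eq:main} gives the bound on $L$.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{th2}}
As in~\cite{BS}, the users invert their gains to the eavesdropper, so that their lattice points add up there. The difference is that the common lattice has dimension about $(1+\beta)n$, and only $n$ of its coordinates are transmitted. The hidden coordinates increase the carry by $\frac\beta2\log K$. In return, they suppress the confusions caused by near-relations among the $r_\ell$ with large integer coefficients. Projected lattices of this kind are Meyer's model sets~\cite{Mey}. We shape them by dithered Gaussian sampling as in~\cite{CDL}, and we sort the competing codewords by rank as in~\cite{Lim}.

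Fix $\beta>0$. Let $v$ attain $\Delta_-$, and label the users so that $|r_1|=r_*$. Put $P_1=P-v/g_1^2$, $P_\ell=P$ for $\ell>1$, and $m=\lceil\beta n\rceil+2^K$. We fix a large $P$ and let $n\to\infty$. The code is built in three steps.

First, user $\ell$ draws independent vectors $\hat\x_\ell\sim\mathcal N(0,P_\ell\Id_n)$ and $\mathbf w_\ell\sim\mathcal N(0,\Id_m)$, and forms
\[
\bt_\ell=(g_\ell\hat\x_\ell,\ \mathbf w_\ell)\in\mathbb R^{n+m}.
\]
Its input is $\x_\ell=\hat\x_\ell$, except that user 1 adds an independent $\mathcal N(0,(v/g_1^2)\Id_n)$ vector. Let $T$ be the $K\times(n+m)$ matrix with rows $\bt_\ell$. Then
\begin{equation}\label{eq:IT}
I(\x;\y)=nC,\qquad I(T;\y)=nC-\tfrac n2\log(1+r_*^2v).
\end{equation}
Given $\y$, the columns of $T$ are independent and Gaussian. The last $m$ have covariance $\Id$. The first $n$ have covariance $G^{-1}$, where
\begin{equation}\label{eq:G}
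G=\mathrm{diag}\Big(\frac1{g_\ell^2P_\ell}\Big)+\frac{\br\br^T}{1+r_*^2v}.
\end{equation}

Second, we take a lattice $\Lambda\subset\mathbb R^{n+m}$ whose covolume $V$ satisfies
\begin{equation}\label{eq:V}
K\log V=\de(T|\y)=\tfrac{K(n+m)}2\log(2\pi e)-\tfrac n2\log\det G .
\end{equation}
The vectors $\bd_\ell=\bt_\ell\bmod\Lambda$ serve as public dithers. Given $\bd=(\bd_1,\dots,\bd_K)$, the $\bt_\ell$ are independent discrete Gaussians on cosets of $\Lambda$.

Third, we apply the outer code of Lemma~\ref{lem3} in the Appendix. It remains to choose $\Lambda$ and to bound $I(\x;\y|\bd)$ and $I(\x;\y_E|\bd)$.

\subsection*{Proof of reliability}
We show that some $\Lambda$ gives $H(T|\bd,\y)=o(n)$. Let $Z=T-\E[T|\y]$, and let $p$ be its density. Write $Z_1$ for its first $n$ columns and $Z_2$ for the rest. Then
\begin{equation}\label{eq:equiv}
H(T|\bd,\y)=\E\log\sum_X\frac{p(Z+X)}{p(Z)},
\end{equation}
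where $X$ runs over the $K\times(n+m)$ matrices with rows in $\Lambda$.

If such an $X$ has rank $j\ge1$, its column space meets $\mathbb Z^K$ in a primitive sublattice $\cM$ of rank $j$. Fix a $K\times j$ basis matrix $S$ for each $\cM$, and put
\[
\hgt(\cM)=\det(S^TS)^{1/2}\ge1,\qquad \vol_G(\cM)=\det(S^TGS)^{1/2}.
\]
Then $X=SX'$ for a unique $X'$ whose $j$ rows are linearly independent vectors of $\Lambda$.

Draw $\Lambda$ from the Haar measure on lattices of covolume $V$. We use the Siegel--Rogers formula~\cite{Rog}: for $j<n+m$, the expected sum of a nonnegative measurable function over the linearly independent $j$-tuples of $\Lambda$ is $V^{-j}$ times its integral. For fixed $Z$, the expected contribution of $\cM$ to the sum in \eqref{eq:equiv} is therefore
\begin{align*}
V^{-j}\!\int\frac{p(Z+SX')}{p(Z)}\,dX'
&\overset{(a)}=\frac{(2\pi)^{j(n+m)/2}}{V^{j}\,\vol_G(\cM)^n\,\hgt(\cM)^m}\exp\Big(\tfrac12\|\Pi_1G^{1/2}Z_1\|_F^2+\tfrac12\|\Pi_2Z_2\|_F^2\Big)\\
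&\overset{(b)}\le e^{K\zeta/2}\Big(\frac{(\det G)^{j/(2K)}}{\vol_G(\cM)}\Big)^n\hgt(\cM)^{-m}\\
&\overset{(c)}\le e^{K\zeta/2}\,\hgt(\cM)^{-2^K}.
\end{align*}
Step (a) is a Gaussian integral, in which $\Pi_1$ and $\Pi_2$ are the orthogonal projections onto the column spaces of $G^{1/2}S$ and $S$. In step (b),
\[
\zeta=\big(\|G^{1/2}Z_1\|_{\rm op}^2+\|Z_2\|_{\rm op}^2-n-m\big)^+ .
\]
Both projections have rank $j$, so the exponent in (a) is at most $\frac j2(n+m+\zeta)$, and we then substitute~\eqref{eq:V}. Step (c) follows from Lemma~\ref{lem2} in the Appendix and the choice of $m$.

A primitive sublattice of rank $j$ is determined by its Pl\"ucker vector. This is an integer vector of length $\hgt(\cM)$ in dimension $\binom Kj<2^K$. Hence $\sum_{\cM}\hgt(\cM)^{-2^K}$ is a finite constant $c_K$. Also, $G^{1/2}Z_1$ and $Z_2$ have i.i.d.\ standard Gaussian entries. Their $K\times K$ Gram matrices differ from $n\Id$ and $m\Id$ by $O(\sqrt n)$ in expected norm, so $\E\zeta=O(\sqrt n)$. By Jensen's inequality, the average of \eqref{eq:equiv} over $\Lambda$ is at most $\frac K2\E\zeta+\log(1+c_K)=o(n)$. Fix a lattice that does at least as well as the average.

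For this lattice, \eqref{eq:V} gives
\begin{equation}\label{eq:unif}
K\log V\ge\de(\bd)\ge\de(\bd|\y)=\de(T|\y)-H(T|\bd,\y)=K\log V-o(n).
\end{equation}
So $I(\bd;\y)=o(n)$. Since $\bd-\x-\y$ is a Markov chain,
\begin{equation}\label{eq:bob}
I(\x;\y|\bd)=I(\x;\y)-I(\bd;\y)=nC-o(n).
\end{equation}

\subsection*{Proof of secrecy}
Let $\bs=\sum_\ell\bt_\ell$. We have
\begin{align*}
I(\x;\y_E|\bd)&\overset{(a)}\le H(\bs|\bd)+\tfrac n2\log(1+v)\\
&\overset{(b)}\le\de(\bs)-\de(\bs\bmod\Lambda)+\tfrac n2\log(1+v)\\
&\overset{(c)}\le\de(\bs)-\log V+\tfrac n2\log(1+v)+o(n)\\
&\overset{(d)}=\de(\bs)-\tfrac1K\de(T)+n\Big(\frac CK-\Delta_-\Big)+o(n)\\
&\overset{(e)}=n\Big(\frac CK+\phi-\Delta_-+\frac\beta2\log K+O(1/P)\Big)+o(n).
\end{align*}
In (a) we reveal $\bs$ to the eavesdropper. What is left of $\y_E$ is the extra Gaussian vector of user 1 plus the noise. Step (b) holds because $\bs\bmod\Lambda$ is a function of $\bd$. For (c), the map $\bd\mapsto(\bd_1,\dots,\bd_{K-1},\bs\bmod\Lambda)$ is a volume-preserving bijection. Thus $\de(\bs\bmod\Lambda)\ge\de(\bd)-(K-1)\log V$, and \eqref{eq:unif} applies. Step (d) uses \eqref{eq:IT} and \eqref{eq:V}. In (e), each transmitted coordinate contributes $\phi+O(1/P)$ to $\de(\bs)-\frac1K\de(T)$, and each hidden coordinate contributes $\frac12\log K$.

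Insert this bound and \eqref{eq:bob} into Lemma~\ref{lem3}, and let $n\to\infty$. For all sufficiently large $P$, both $L$ and $C-C_{\rm dec}$ are at most $\frac CK+\phi-\Delta_-+\frac\beta2\log K+O(1/P)$. Since $\beta>0$ is arbitrary, the theorem follows.\hfill$\blacksquare$

\section{Conclusion}
When $h_\ell^2\le Kg_\ell^2$ for all users, secrecy costs at least $\frac CK+\frac12\log K-o(1)$ at high SNR. This holds for fully decoded codes and for arbitrary codes at the sum capacity. With equal eavesdropper gain magnitudes, a lattice with a small fraction of hidden coordinates pays exactly this price for almost all such receiver gains. The carry term of~\cite{BS} is thus optimal in this setting, while its Diophantine loss can be removed. For unequal $|g_\ell|$ and fixed equal powers, our bounds differ by $\phi-\frac12\log K$ in the same range, and the exact constant remains open.

\section*{Appendix}
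\begin{lemma}\label{lem1}
Let $\bt_1,\dots,\bt_K\in\mathbb R^N$ be independent and bounded, and define $J$, $M$ and $\delta$ as in Section IV. For every invertible $A$ and every $0<\varepsilon<1$,
\[
\tr\big(J(\varepsilon A)M(A)\big)\le\varepsilon+\frac{\delta(\varepsilon A)+\delta(A)}{\varepsilon}.
\]
\end{lemma}

\textit{Proof:} Let $\z'$ and $\z''$ be standard Gaussian vectors, independent of each other and of the $\bt_\ell$. Put $\z=\varepsilon\z'+\sqrt{1-\varepsilon^2}\,\z''$. Using the same noises for all users, define
\[
\bu_\ell=\E[\z\,|\,\varepsilon A\bt_\ell+\z],\qquad \be_\ell=\z'-\E[\z'\,|\,A\bt_\ell+\z'].
\]
The vector $\bu_\ell$ is a function of the pair $(A\bt_\ell+\z',\z'')$, and $\be_\ell$ has mean zero given this pair. Hence $\E[\bu_\ell^T\be_\ell]=0$.

We next show that, when $\delta$ is small, these vectors are close to functions of the noise alone. Let
\[
\psi(\z)=\frac1K\sum_\ell\E[\bu_\ell|\z],\qquad \chi(\z')=\frac1K\sum_\ell\E[\be_\ell|\z'].
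\]
Put $\bar\bu=\frac1K\sum_\ell\bu_\ell$, $\bu_{\bs}=\E[\z|\varepsilon A\bs+\z]$ and $\sigma=\frac1K\sum_\ell\E\|\bu_\ell-\psi\|^2$. Then
\[
\sigma=\frac1K\sum_\ell\E\|\bu_\ell-\bar\bu\|^2+\E\|\bar\bu-\psi\|^2
\overset{(a)}\le\frac1K\sum_\ell\E\|\bu_\ell-\bu_{\bs}\|^2+\frac\sigma K
\overset{(b)}=N\delta(\varepsilon A)+\frac\sigma K .
\]
For the first term in (a), the mean $\bar\bu$ minimizes the sum of squared distances. For the second, the $\bu_\ell$ are independent given $\z$, so
\[
\E\|\bar\bu-\psi\|^2=K^{-2}\sum_\ell\E\big\|\bu_\ell-\E[\bu_\ell|\z]\big\|^2\le\sigma/K .
\]
Step (b) holds because $\bu_{\bs}$ is a conditional expectation of each $\bu_\ell$. Since $K\ge2$, we obtain $\sigma\le2N\delta(\varepsilon A)$. The same argument, applied to $\z'-\be_\ell$, gives $\frac1K\sum_\ell\E\|\be_\ell-\chi\|^2\le2N\delta(A)$.

Given $(\z,\z')$, the averages of $\bu_\ell$ and $\be_\ell$ over $\ell$ have means $\psi$ and $\chi$. Therefore
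\[
0=\frac1K\sum_\ell\E[\bu_\ell^T\be_\ell]=\E[\psi^T\chi]+\frac1K\sum_\ell\E\big[(\bu_\ell-\psi)^T(\be_\ell-\chi)\big].
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:up}
\E[\psi^T\chi]\le2N\sqrt{\delta(\varepsilon A)\delta(A)}\le N\big(\delta(\varepsilon A)+\delta(A)\big).
\end{equation}

Finally, expand $\psi$ and $\chi$ in Hermite polynomials. Both have mean zero and second moment at most $N$. Their linear parts are $J(\varepsilon A)\z$ and $M(A)\z'$, because $\E[\psi\z^T]=J(\varepsilon A)$ and $\E[\chi\z'^T]=M(A)$. The vectors $\z$ and $\z'$ have correlation $\varepsilon$. By Mehler's formula, parts of different degrees are uncorrelated, and the inner product of the parts of degree $k$ is multiplied by $\varepsilon^k$. Thus
\[
\E[\psi^T\chi]\ge\varepsilon N\,\tr\big(J(\varepsilon A)M(A)\big)-\varepsilon^2N .
\]
Combining this with \eqref{eq:up} proves the lemma.\hfill$\blacksquare$

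\begin{lemma}\label{lem2}
Let $\br$ be of Roth type, let $\beta>0$, and let $G$ be given by \eqref{eq:G}. For all sufficiently large $P$, every primitive sublattice $\cM\subseteq\mathbb Z^K$ of rank $j\ge1$ satisfies
\[
\vol_G(\cM)\,\hgt(\cM)^\beta\ge(\det G)^{j/(2K)} .
\]
\end{lemma}

\textit{Proof:} For $j=K$ the two sides are equal, so let $j\le K-1$. The claim is unchanged if $G$ is multiplied by $P$, which we now do. Then
\[
\ba^TG\ba\asymp\|\ba\|^2+P(\br^T\ba)^2,\qquad R:=(\det G)^{1/(2K)}\asymp P^{1/(2K)} .
\]
Here and below, implied constants do not depend on $P$ or $\cM$. Fix $0<\eta<\min(1,\beta/K^2)$.

By \eqref{eq:roth}, every nonzero integer vector $\ba$ satisfies
\[
(\ba^TG\ba)^{1/2}\gtrsim\max\big(\|\ba\|,\ \sqrt P\,\|\ba\|^{1-K-\eta}\big)\ge P^{1/(2K+2\eta)}\gtrsim R^{1-\eta}.
\]
Minkowski's first theorem then gives $\vol_G(\cM)\gtrsim R^{j-K\eta}$.

The same theorem, applied in the Euclidean norm, gives a nonzero $\ba\in\cM$ with $\|\ba\|\lesssim\hgt(\cM)$. Let $\Pi$ be the orthogonal projection onto the span of $\cM$. By \eqref{eq:roth}, $\|\Pi\br\|\ge|\br^T\ba|/\|\ba\|\gtrsim\hgt(\cM)^{-K-1}$. Hence
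\[
\vol_G(\cM)\asymp\hgt(\cM)\sqrt{1+P\|\Pi\br\|^2}\gtrsim R^K\hgt(\cM)^{-K}.
\]

If $\vol_G(\cM)\ge R^j$, the claim holds because $\hgt(\cM)\ge1$. Otherwise $\vol_G(\cM)<R^{K-1}$, and the last display gives $\hgt(\cM)\gtrsim R^{1/K}$. Then $\vol_G(\cM)\hgt(\cM)^\beta\gtrsim R^{j-K\eta+\beta/K}$. Since $\beta/K>K\eta$, the claim holds for all large $P$.\hfill$\blacksquare$

The last lemma is the usual random binning argument for the wiretap MAC (cf.~\cite{TY,BMK}). We include the proof to show that the receiver can decode every codeword.

\begin{lemma}\label{lem3}
Let $(\bd_\ell,\x_\ell)$, $\ell=1,\dots,K$, be independent pairs with $\x_\ell\in\mathbb R^n$ and $\E\|\x_\ell\|^2\le nP$. Put $I_B=\frac1nI(\x;\y|\bd)$ and $I_E=\frac1nI(\x;\y_E|\bd)$. Then $C_{\rm dec}\ge I_B-I_E$. There is also a code sequence with vanishing error probability, sum rate tending to $I_B$, and limiting leakage rate at most $I_E$.
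\end{lemma}

\textit{Proof:} Treat $n$ channel uses as one letter and $\bd$ as a time-sharing variable. Choose rates $(\rho_\ell)$ in the receiver's MAC region for this input distribution, with $\sum_\ell\rho_\ell=nI_B$. Let $(\rho'_\ell)$ be a maximal vector subject to
\[
0\le\rho'_\ell\le\rho_\ell,\qquad \sum_{\ell\in\mathcal S}\rho'_\ell\le I(\x_{\mathcal S};\y_E|\x_{\mathcal S^c},\bd)\quad\text{for all }\mathcal S\subseteq\{1,\dots,K\}.
\]
Let $\mathcal U$ be the union of the sets $\mathcal S$ for which equality holds. By submodularity, equality holds for $\mathcal U$ as well. By maximality, $\rho'_\ell=\rho_\ell$ outside $\mathcal U$. Hence $\rho':=\sum_\ell\rho'_\ell$ satisfies
\begin{equation}\label{eq:tight}
\rho'=I(\x_{\mathcal U};\y_E|\x_{\mathcal U^c},\bd)+\sum_{\ell\notin\mathcal U}\rho_\ell,\qquad \rho'\le nI_E .
\end{equation}

Fix $\epsilon\in(0,1)$. Draw $k$ i.i.d.\ copies of $\bd$ and, given these, independent random codebooks. Index the codewords of user $\ell$ by pairs $(W_\ell,W'_\ell)$ of rates $(1-\epsilon)(\rho_\ell-\rho'_\ell)$ and $(1-\epsilon)\rho'_\ell$ per letter. By the MAC coding theorem, as $k\to\infty$, the receiver can decode $(W,W')$, and the eavesdropper can decode $W'$ if it is given $W$. On average over the codebooks,
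\[
I(W,W';\y_E)\le k\rho',\qquad I(W';\y_E|W)\ge(1-\epsilon)k\rho'-o(k).
\]
The first bound follows from \eqref{eq:tight} by revealing the indices of the users outside $\mathcal U$. The second is Fano's inequality. Subtracting them gives $I(W;\y_E)\le\epsilon k\rho'+o(k)$.

To meet the power constraint, append $\lceil\epsilon kn\rceil$ idle channel uses, and replace by zero every codeword whose energy exceeds $(1+\epsilon)knP$. A replaced codeword is sent with probability $o(1)$. Conditioning on this event shows that each leakage grows by at most $o(k)$. By Markov's inequality, some codebook has vanishing error probability and a leakage of at most $1+\epsilon$ times the average.

For the first claim, take $W$ as the messages and $W'$ as private randomness. For the second, take $(W,W')$ as the messages. In both cases, let $k\to\infty$ and then $\epsilon\to0$.\hfill$\blacksquare$
\end{document}
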